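# INSTABILITY AS UNCERTAINTY – WHEN NEAR-OPTIMAL NEURAL NETWORKS FOR NOISY RANDOM MEASUREMENTS COMPUTE THEIR OWN UNCERTAINTY QUANTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval neural networks equip a pre-trained reconstruction network $\Phi$ with error bars $\underline\phi\le\Phi\le\overline\phi$. Gazdag, Antun and Hansen showed that optimal interval networks for linear inverse problems can be non-computable even when $\Phi$ is optimal. We prove a positive counterpart for noisy compressed sensing. Let $y=Ax+z$, where $z$ is standard Gaussian noise and $x$ has an arbitrary, unknown distribution on a cube of fixed side length. The matrix $A\in\mathbb R^{m\times N}$ is independent of $x$ and $z$ and has i.i.d. subgaussian entries, with $N$ large and $m$ proportional to $N$. Suppose that no polynomially larger network (with ReLU, product and normalisation gates) lowers the mean squared error of $\Phi$ by more than $\delta=\delta(\epsilon)$ per coordinate. Then, with high probability over $A$, a constant number of evaluations of $\Phi$ per coordinate gives interval networks whose expected loss per coordinate is within $\epsilon$ of the best at comparable size. No training data are used, and $\Phi$ need not be close to the Bayes estimator. The mechanism is an approximate identity between instability and uncertainty: the expected squared error of a coordinate is its response to one explicit perturbation of the input, divided by the mean squared residual.

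## 1. Introduction

A neural network (NN) that solves an underdetermined inverse problem must supply information that the measurements do not contain. Its user therefore needs to know which parts of the reconstruction can be trusted. Interval NNs [17] address this by surrounding a pre-trained network $\Phi$ with a lower and an upper network. Gazdag, Antun and Hansen [6] proved that for every nonzero matrix $A$ with a non-trivial kernel, there are classes of training sets on which no algorithm computes optimal interval NNs, even if it is given an optimal $\Phi$. This suggests that uncertainty quantification is a separate problem, which remains after reconstruction has been solved.

The model classes in [6] are built from the kernel of $A$. In compressed sensing the order is reversed: the signals come first, and the matrix is then drawn at random. This leads to the following question.

> *When the measurements are random, does an optimal reconstruction network already contain its own uncertainty, and can an algorithm extract it?*

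We show that it does, for every distribution of bounded signals. We assume Gaussian noise of a fixed level and an i.i.d. subgaussian matrix with $m$ proportional to $N$ and $N$ large. Optimality means only that polynomially larger networks cannot lower the mean squared error per coordinate by more than $\delta$. The basic formula is

$$\mathbb E\big[(x_i-\Phi_i(y))^2\,\big|\,y\big]\;\approx\;\frac{m}{\|y-A\Phi(y)\|^2}\cdot\frac{\Phi_i(y+ta_i)-\Phi_i(y)}{t},\qquad t=\delta^{1/4},\tag{1.1}$$

where $a_i$ is the $i$th column of $A$ and the first factor is clipped to a fixed range. On average over $i$, no bounded network of comparable size distinguishes the two sides by more than $O(\delta^{1/4})$. Iterating the formula gives the higher moments, and these give near-optimal interval NNs. Two features deserve emphasis.

(1) *The kernel is covered.* For the exact posterior mean, the classical identity $\nabla\Phi=\operatorname{Cov}(x|y)A^{\mathsf T}$ leaves the covariance on $\ker(A)$ undetermined. For a matrix fixed before the signal distribution, this information is really missing (Appendix A). Formula (1.1) recovers the full coordinatewise error from one network trained for one random matrix.

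(2) *Bayes optimality is not needed.* The posterior mean may be far too expensive to compute. Our hypothesis can be met by networks of polynomial size for every signal distribution (§3.3).

**1.1. Notation.** A *neural network* is a finite acyclic computation graph with real weights. Its gates are affine functions, the ReLU $t\mapsto t_+=\max\{t,0\}$, the product of two numbers, and the normalisation $t\mapsto\max\{t,1\}^{-1/2}$. Its *size* is the number of gates and edges. This class contains all ReLU networks.

We write $\operatorname{clip}_I$ for the projection onto an interval $I$, and $\Pi_R$ for the projection onto the centred Euclidean ball of radius $R$. These maps, maxima, minima, and reciprocals of quantities bounded below by a positive constant are computed exactly by networks of linear size. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Inequalities between vectors are coordinatewise.

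## 2. Random inverse problems and interval neural networks

**2.1. Noisy random measurements.** We consider the problem

$$\text{recover } x\in\mathbb R^N \text{ from } y=Ax+z\in\mathbb R^m.\tag{2.1}$$

Positive integers $\alpha,M,b$ are fixed throughout. The letter $C$ denotes constants that depend only on these three numbers, and $C_k$ may also depend on $k$. All results, except in Appendix A, are under the following assumption.

**Assumption 2.1.** *The objects $A$, $x$ and $z$ are independent, and the following hold.*

- *(i) $N/\alpha\le m\le N$.*
- *(ii) The entries of $\sqrt m A$ are independent copies of a variable $\zeta$ with mean $0$ and variance $1$, such that $\mathbb Ee^{\theta\zeta}\le e^{b\theta^2/2}$ for all $\theta\in\mathbb R$.*
- *(iii) $z\sim\mathcal N(0,I_m)$, and $x$ has a distribution $\mu$ on $[-M,M]^N$.*

Gaussian and Bernoulli matrices are included. Any other positive noise level is covered by rescaling $x$ and $y$. The distribution $\mu$ plays the role of the model class. We assume no sparsity, smoothness or independence of coordinates.

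By [22, Theorem 4.4.5], there is an integer $B=B(\alpha,b)$ with

$$\mathbb P(\|A\|>B)\le2e^{-m}.\tag{2.2}$$

We set $V=\alpha MB$ and $\kappa_0=(2V+4)^{-2}$.

**2.2. Optimal networks and optimal intervals.** Unless stated otherwise, expectations are over $x$ and $z$, with $A$ fixed. Networks may depend on $A$ and $\mu$ in any way. The reconstruction risk is

$$\mathcal R(\Phi)=\tfrac1N\,\mathbb E\|x-\Phi(y)\|^2.$$

**Definition 2.2.** A network $\Phi:\mathbb R^m\to[-M,M]^N$ is *$(\delta,T)$-optimal* if $\mathcal R(\Phi)\le\mathcal R(\Psi)+\delta$ for every network $\Psi:\mathbb R^m\to\mathbb R^N$ of size at most $T$.

Interval NNs are judged by the population version of the objective in [6, 17]. For $\beta>0$, let

$$F_\beta(\underline\phi,\overline\phi)=\tfrac1N\,\mathbb E\Big[\|(x-\overline\phi(y))_+\|^2+\|(\underline\phi(y)-x)_+\|^2+\beta\|\overline\phi(y)-\underline\phi(y)\|_1\Big].\tag{2.3}$$

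## 3. Main theorem

**3.1. Preliminaries.** For a network $\Phi$ and a size bound $S$, define

$$F^*_\beta(\Phi,S)=\inf\big\{F_\beta(\underline\psi,\overline\psi):\ \underline\psi\le\Phi\le\overline\psi\text{ on }\mathbb R^m,\ \ \underline\psi,\overline\psi\text{ of size at most }S\big\}.$$

The competitors in this infimum may be designed with full knowledge of $\mu$. Our algorithm receives only $A$ and $\Phi$.

**3.2. Computing the intervals from the network.** The following theorem is deduced from the quantitative Theorem 5.2.

**Theorem 3.1 (Existence of algorithms).** *Let $\beta,\epsilon>0$. There are $\delta\in(0,1)$, $q\in\mathbb N$ and an algorithm, depending only on $\alpha,M,b,\beta,\epsilon$, with the following properties.*

- *(i) The algorithm maps a matrix $A$ and a network $\Phi:\mathbb R^m\to[-M,M]^N$ to networks with $\underline\phi\le\Phi\le\overline\phi$ on $\mathbb R^m$. Each interval $[\underline\phi_i(y),\overline\phi_i(y)]$ uses at most $q$ evaluations of $\Phi$, all on the line $y+\mathbb Ra_i$.*
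- *(ii) For every $p\in(0,1)$ there are $D,N_0\in\mathbb N$ such that the following holds under Assumption 2.1, for all $N\ge N_0$, all $S\ge N^2$ and all $\mu$. With probability at least $1-p$ over $A$, every $(\delta,N^DS)$-optimal network $\Phi$ of size at most $S$ gives*
$$F_\beta(\underline\phi,\overline\phi)\le F^*_\beta(\Phi,S)+\epsilon.$$

**3.3. Consequences of the main theorem.** For most matrices, either the computed intervals are nearly optimal, or a polynomially larger network reconstructs better.

(1) *(The hypothesis can always be met.)* Let $n=\lceil2M^2/\delta\rceil$, and take the $D$ that corresponds to $p/n$. Put $T_0=N^2$ and $T_{j+1}=2N^DT_j$. The best risk at size $T_0$ is at most $M^2$. Hence it drops by at most $\delta/2$ between $T_j$ and $T_{j+1}$ for some $j<n$. Any network of size at most $T_j$ within $\delta/2$ of the best at that size, with its output clipped, satisfies the hypothesis for $S=2T_j$. This size is polynomial in $N$. With probability at least $1-p$, the theorem applies at all $n$ sizes.

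(2) *(Nearly Bayes optimal networks.)* By Fatou's lemma, with probability at least $1-p$ the conclusion holds for infinitely many integers $S$. For such $A$, every $\Phi$ within $\delta$ of the Bayes risk gives intervals that are $\epsilon$-optimal among interval NNs of *any* size. The same argument applied to Theorem 5.2, together with universal approximation, shows that (1.1) then holds with error $C\delta^{1/4}$ in $L^1$, on average over $i$.

(3) *(Inexact input.)* The output has size $O(N(\operatorname{size}(\Phi)+N^2))$. Its weights are weights of $\Phi$, rational multiples of entries of $A$, and rational constants. It can therefore be computed to any precision in the inexact-input model of [6].

(4) *(The order of quantifiers is necessary.)* If $m\le N/2$ and $\mu$ may depend on $A$, then no algorithm of this kind exists, for any matrix $A$ (Proposition A.1).

**Remark 3.2 (Scope).** Theorem 3.1 is consistent with [6], which concerns noiseless training sets adapted to $A$. Our guarantees are averages over the coordinates and over $y$. We do not treat noiseless measurements or structured matrices such as subsampled Fourier transforms, and we do not claim that $\Phi$ is easy to train. The constants $q$, $1/\delta$, $D$ and $N_0$ given by the proof are very large.

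## 4. Connection to previous work

**Instability and non-computability.** Instabilities of learned reconstruction were demonstrated by V. Antun et al. [2], and barriers to training by M. Colbrook, V. Antun and A. Hansen [5]. The role of the kernel is studied by N. Gottschling et al. [9] and D. Iagaru et al. [13]. Our starting point is [6]. The interval NNs of L. Oala et al. [17], the moment networks of N. Jeffrey and B. Wandelt [14], and the calibrated intervals of A. Angelopoulos et al. [1] all require signal samples.

**Moments from derivatives.** The identity between the Jacobian of the posterior mean and the posterior covariance goes back to C. Hatsell and L. Nolte [11]. Recursions for higher moments were used by C. Meng et al. [16], and by H. Manor and T. Michaeli [15] for training-free uncertainty quantification. These identities concern the exact posterior mean in denoising. Our recursion (5.5) has the same shape, with the noise precision replaced by the mean squared residual. Its validity for underdetermined problems and for networks of bounded size is the subject of this paper.

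**Random designs.** Statistical physics predicts that each coordinate behaves as if it were observed through a scalar Gaussian channel; see M. Opper and O. Winther [19], and D. Guo and S. Verdú [10]. This suggests (1.1) for the posterior mean, and removing one column is the cavity method of that literature. Rigorous results for product priors include those of G. Reeves and H. Pfister [20], and M. Sáenz and P. Sur [21]. P. Bellec and C.-H. Zhang [3] obtain confidence intervals for convex regularised estimators. We know of no earlier result that extracts near-optimal intervals from a reconstruction network, in an underdetermined problem, for arbitrary $\mu$.

**Multicalibration and noise splitting.** Testing predictions against a class of functions comes from Ú. Hébert-Johnson et al. [12]. The pigeonhole argument over network sizes is due to J. Błasiok et al. [4], who use it to calibrate the predicted mean. Passing from moments to optimal decisions follows the idea of omniprediction of P. Gopalan et al. [7, 8]. Identity (5.4) is the noise splitting used by N. Oliveira, J. Lei and R. Tibshirani [18]. The new steps are Proposition 6.4 and the deduction that optimality for the mean alone controls the higher moments.

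## 5. Mathematical preliminaries on tests and Gaussian perturbations

**5.1. Tests.**

**Definition 5.1.** A *$T$-test* is a function $\operatorname{clip}_{[-1,1]}\circ\Psi$, where $\Psi:\mathbb R^m\to\mathbb R$ is a network of size at most $T$. A *vector $T$-test* is a function $\Pi_{\sqrt m}\circ\Psi$, where $\Psi:\mathbb R^m\to\mathbb R^m$ is a network of size at most $T$.

The function $\operatorname{sign}\Psi$ is the pointwise limit of $\operatorname{clip}_{[-1,1]}(n\Psi)$. By dominated convergence, our estimates for tests extend to such limits.

Networks are continuous in their weights and grow at most polynomially in their input. Hence the suprema and infima over networks in §6.1 and §6.2 can be restricted to rational weights. In particular they are measurable, and near-optimisers can be chosen measurably.

**5.2. Standard estimates.** Let $a$ be a column of $A$. For a fixed vector $w$, a fixed matrix $J$ and $0\le\theta\le m/(4b)$, Assumption 2.1 gives

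$$\mathbb E_a\,aa^{\mathsf T}=\frac{I}{m},\qquad \mathbb E_a\langle a,w\rangle^4\le\frac{C\|w\|^4}{m^2},\qquad \operatorname{Var}_a(a^{\mathsf T}Ja)\le\frac{C\|J\|_F^2}{m^2},\qquad \mathbb E_a\,e^{\theta\|a\|^2}\le e^{2b\theta}.\tag{5.1}$$

For fixed $a$, put $\Lambda_\theta=\exp(\theta\langle a,z\rangle-\theta^2\|a\|^2/2)$. Then

$$\begin{gathered}\mathbb Ef(z+\theta a)=\mathbb E[f(z)\Lambda_\theta],\qquad \mathbb E(\Lambda_\theta-1)^2=e^{\theta^2\|a\|^2}-1,\\ \mathbb E(\Lambda_\theta-1-\theta\langle a,z\rangle)^2=e^{\theta^2\|a\|^2}-1-\theta^2\|a\|^2.\end{gathered}\tag{5.2}$$

Next, let $g$ be an independent copy of $z$, and put

$$\lambda=m^{-2/3},\qquad z'=z+\sqrt\lambda\,g.$$

For $m\ge2$, the $\chi^2$-divergence of the law of $z'$ from that of $z$ is $(1-\lambda^2)^{-m/2}-1\le Cm^{-1/3}$. By Cauchy–Schwarz,

$$|\mathbb Ef(z')-\mathbb Ef(z)|\le Cm^{-1/6}\|f(z)\|_{L^2}.\tag{5.3}$$

The jointly Gaussian vectors $z'$ and $z-g/\sqrt\lambda$ are uncorrelated, hence independent. So every Borel map $U$ with $\|U\|\le2\sqrt m$ satisfies

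$$\mathbb E\big\langle U(z'),\,z-g/\sqrt\lambda\big\rangle^2=(1+\lambda^{-1})\,\mathbb E\|U(z')\|^2\le8m^{5/3}.\tag{5.4}$$

**5.3. Moment networks.** Given $A$, $\Phi$ and $\delta\in(0,1)$, let

$$\hat\kappa(y)=\operatorname{clip}_{[\kappa_0,4]}\big(\|y-A\Phi(y)\|^2/m\big),\qquad t_k=\delta^{2^{-k-1}}.$$

Set $P_{i,0}=1$ and $P_{i,1}=\Phi_i$. For $k\ge1$, define

$$P_{i,k+1}(y)=\operatorname{clip}_{[-M^{k+1},M^{k+1}]}\left(\Phi_i(y)P_{i,k}(y)+\frac{P_{i,k}(y+t_ka_i)-P_{i,k}(y)}{t_k\,\hat\kappa(y)}\right).\tag{5.5}$$

The networks $P_{i,1},\dots,P_{i,k}$ together evaluate $\Phi$ at no more than $2^{k-1}$ points of the line $y+\mathbb Ra_i$. The right-hand side of (1.1) is

$$\widehat V_i(y)=\frac{\Phi_i(y+t_1a_i)-\Phi_i(y)}{t_1\,\hat\kappa(y)}.$$

**Theorem 5.2.** *Let $K\ge2$ and $\delta,p\in(0,1)$. There are $D,N_0\in\mathbb N$, depending only on $\alpha,M,b,K,\delta,p$, such that the following holds under Assumption 2.1, for all $N\ge N_0$, all $S\ge N^2$ and all $\mu$. With probability at least $1-p$ over $A$, every $(\delta,N^DS)$-optimal network $\Phi$ of size at most $S$ satisfies*

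$$\frac1N\sum_{i=1}^N\sup_\psi\big|\mathbb E\big[\psi(y)\big(x_i^k-P_{i,k}(y)\big)\big]\big|\le C_k\,\delta^{2^{-k}},\qquad1\le k\le K,\tag{5.6}$$

*and*

$$\frac1N\sum_{i=1}^N\sup_\psi\big|\mathbb E\big[\psi(y)\big((x_i-\Phi_i(y))^2-\widehat V_i(y)\big)\big]\big|\le C\delta^{1/4}.\tag{5.7}$$

*The suprema are over all $NS$-tests.*

## 6. Proof of the main result

We first remove one column from $A$, and choose a network that estimates the noise without knowing that column. We then determine how this network responds when the column is put back. This gives the identity on which the recursion (5.5) rests.

**6.1. Preliminary results for a single column.** In §6.1 and §6.2, the pair $(v,\xi)\in\mathbb R^m\times\mathbb R$ is random, with $\|v\|\le V\sqrt m$ and $|\xi|\le M$. The vector $a$ is distributed as a column of $A$. The objects $(v,\xi)$, $a$, $z$ and $g$ are independent, and expectations are over all of them. Put

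$$r=v+z,\qquad r'=v+z',\qquad y=r+\xi a.$$

Fix $K\in\mathbb N$, $\eta\in(0,1)$ and $S\ge N^2$. Let $N$ be large, so that in particular $m\ge4/\eta$. We write

$$X\approx Y\quad\text{if}\quad\mathbb E|X-Y|\le C\eta^c,$$

where $c>0$ is an absolute constant that may change from line to line. Two rules will be used.

- (R1) If $X\approx0$ and $\mathbb EX^4\le C$, then $X^2\approx0$. This is Hölder's inequality.
- (R2) If $\tau$ is a Borel function of $\xi$ with $|\tau|\le M$, then $\mathbb E|f(a,r+\tau a)|\le C\|f(a,r)\|_{L^2}$. This follows from (5.2), applied conditionally on $(v,\xi,a)$, together with Cauchy–Schwarz and (5.1).

**Lemma 6.1.** *There are a number $s\in[S,N^{(K+5)\lceil1/\eta\rceil}S]$ and a network $u:\mathbb R^m\to\mathbb R^m$ of size at most $2s$, depending only on the law of $v$, such that $\|u\|\le2\sqrt m$ and*

$$|\mathbb E\langle U(r),z-u(r)\rangle|\le\sqrt{3\eta}\,m\quad\text{for every vector }N^{K+4}s\text{-test }U.\tag{6.1}$$

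*Proof.* Let $\rho(T)$ be the infimum of $\mathbb E\|z-\Psi(r)\|^2/m$ over networks of size at most $T$. Then $0\le\rho(T)\le1$ for $T\ge S$. Hence some $s=N^{(K+5)j}S$ with $0\le j<\lceil1/\eta\rceil$ satisfies $\rho(s)-\rho(N^{K+5}s)\le\eta$.

Choose $\Psi$ of size at most $s$ whose error is within $\eta$ of $\rho(s)$, and let $u=\Pi_{2\sqrt m}\circ\Psi$. The projection does not increase the distance to $z$ when $\|z\|\le2\sqrt m$. Otherwise $\|z-u\|^2\le4\|z\|^2\le2(\|z\|^2-m)^2/m$, and the last expression has mean $4$. Therefore

$$\mathbb E\|z-u(r)\|^2/m\le\rho(N^{K+5}s)+3\eta.$$

For $\theta\in\mathbb R$, the network $u+\theta U$ has size at most $N^{K+5}s$. Expanding its error gives

$$2\theta\,\mathbb E\langle U(r),z-u(r)\rangle/m\le\theta^2+3\eta.$$

Optimising over $\theta$ proves (6.1). □

Fix these $s$ and $u$. The next lemma moves the absolute value in (6.1) inside the expectation. This will later allow the tests to depend on $\xi$.

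**Lemma 6.2.** *The following hold.*

- *(i) $\|u(r')-u(r)\|^2/m\approx0$.*
- *(ii) $\langle U(r),z-u(r)\rangle/m\approx0$, uniformly over vector $N^{K+3}s$-tests $U$.*

*Proof.* (i) Let $W=u(r')-u(r)$. Then

$$\mathbb E\|W\|^2=2\,\mathbb E\langle W,z-u(r)\rangle+\mathbb E\|z-u(r')\|^2-\mathbb E\|z-u(r)\|^2.$$

For fixed $g$, the map $r\mapsto W/4$ is a vector test, so (6.1) bounds the first term by $C\sqrt\eta\,m$. Replacing $z$ by $z'$ in the second term changes it by at most $C\sqrt\lambda\,m$. After this replacement, (5.3) bounds the difference of the last two terms by $Cm^{5/6}$.

(ii) Put

$$Y=\langle U(r'),z-u(r)\rangle/m,\qquad\widehat Y=\langle U(r'),g/\sqrt\lambda-u(r)\rangle/m.$$

By (5.4), $Y\approx\widehat Y$. For fixed $g$, the quantity $\widehat Y$ is a network in $r$. Thus $r\mapsto\operatorname{sign}(\widehat Y)U(r')$ is a limit of vector $N^{K+4}s$-tests, and (6.1) gives

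$$\mathbb E|Y|\le\mathbb E[\operatorname{sign}(\widehat Y)Y]+2\,\mathbb E|Y-\widehat Y|\le C\eta^c.$$

By (i) and $z'-z=\sqrt\lambda g$, we have $Y\approx\langle U(r'),z'-u(r')\rangle/m$. Applying (5.3) to the absolute value of the last expression proves (ii). □

Define $\kappa(w)=\max\{\|u(w)\|^2/m,\kappa_0\}$, which lies in $[\kappa_0,4]$.

**Lemma 6.3 (Linear response).** *Uniformly over Borel functions $\tau$ of $\xi$ with $|\tau|\le M$,*

$$\|u(r+\tau a)-u(r)\|/\sqrt m\approx0\qquad\text{and}\qquad\langle a,u(r+\tau a)-u(r)\rangle\approx\tau\,\kappa(r+\tau a).$$

*Proof.* Let $\bar u(w)=\mathbb E_g\,u(w+\sqrt\lambda g)$. This map is smooth, with Jacobian

$$J(w)=\lambda^{-1/2}\,\mathbb E_g\big[u(w+\sqrt\lambda g)g^{\mathsf T}\big].$$

Bessel's inequality gives $\|J(w)\|_F^2\le4m/\lambda=4m^{5/3}$. Consider the following functions of $a$ and $w$:

$$\begin{gathered}X_1=\frac{\|u(w)-\bar u(w)\|}{\sqrt m},\qquad X_2=\langle a,u(w)-\bar u(w)\rangle,\qquad X_3=\frac{\|J(w)a\|}{\sqrt m},\\ X_4=a^{\mathsf T}J(w)a-\frac{\|\bar u(w)\|^2}{m},\qquad X_5=\kappa(w)-\frac{\|u(w)\|^2}{m}.\end{gathered}$$

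We claim that $X_j(r)^2\approx0$ for $j=1,\dots,5$.

For $X_1$, use Lemma 6.2(i) and Jensen's inequality. Since $a$ is independent of $r$, (5.1) gives $\mathbb EX_2(r)^2=\mathbb EX_1(r)^2$ and $\mathbb EX_3(r)^2\le4m^{-1/3}$.

For $X_4$, write, with all maps evaluated at $r$,

$$X_4=\Big(a^{\mathsf T}Ja-\frac{\operatorname{tr}J}m\Big)+\frac{\operatorname{tr}J-\langle\bar u,z\rangle}m+\frac{\langle\bar u,z-\bar u\rangle}m.$$

The first term has second moment at most $Cm^{-1/3}$ by (5.1). The second equals $\mathbb E_g\langle u(r'),g/\sqrt\lambda-z\rangle/m$, so it obeys the same bound by (5.4). The third differs from $\langle u,z-u\rangle/m$ by at most $X_1(4+\|z\|/\sqrt m)$. It is therefore $\approx0$ by Lemma 6.2(ii) with $U=u/2$, and (R1) applies to it.

For $X_5$, apply Lemma 6.2(ii) to $U(w)=\Pi_{\sqrt m}(w/(V+2))$. We have $U(r)=r/(V+2)$ when $\|z\|\le2\sqrt m$. Moreover, $\langle r,z\rangle/m$ has mean $1$ and variance at most $C/m$. So, outside an event of probability at most $C\eta^c$,

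$$\langle r,u(r)\rangle\ge m/2\qquad\text{and}\qquad\|r\|\le(V+2)\sqrt m.$$

These inequalities imply $\|u(r)\|^2\ge\kappa_0m$, that is, $X_5(r)=0$. Since $0\le X_5\le1$, the claim follows.

By (R2), we now have $X_j(r+\tau a)\approx0$, and also $X_j(r+\theta a)\approx0$ uniformly over constants $|\theta|\le M$. Hence

$$X_*:=\sup_{|\theta|\le M}\frac{\|\bar u(r+\theta a)-\bar u(r)\|}{\sqrt m}\le\int_{-M}^MX_3(r+\theta a)\,d\theta\approx0.$$

Together with the bounds on $X_1$, this proves the first assertion. Next,

$$\langle a,\bar u(r+\tau a)-\bar u(r)\rangle=\int_0^\tau a^{\mathsf T}J(r+\theta a)a\,d\theta.$$

This differs from $\tau\|\bar u(r+\tau a)\|^2/m$ by at most $\int_{-M}^M|X_4(r+\theta a)|\,d\theta+8MX_*\approx0$. The bounds on $X_2$ allow us to replace $\bar u$ by $u$ in the inner product. The bounds on $X_1$ and $X_5$ allow us to replace $\|\bar u\|^2/m$ by $\kappa$. □

**6.2. The cavity identity – the key to the proof.** Put

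$$Q=\langle a,z\rangle-\langle a,u(y)\rangle+\kappa(y)\,\xi.$$

The next proposition says that, as far as tests can tell, $Q$ has conditional mean zero given $y$ and $\xi$. The tests may be chosen after $a$ is known. This matters because $\Phi$ is trained for the actual matrix.

**Proposition 6.4.** *For every Borel function $f:[-M,M]\to[-1,1]$,*

$$\mathbb E_a\sup_\psi\big|\mathbb E[f(\xi)\psi(y)Q\mid a]\big|\le C\eta^c,\tag{6.2}$$

$$\mathbb E_a\sup_U\big|\mathbb E[\langle U(y),z-u(y)\rangle/m\mid a]\big|\le C\eta^c.\tag{6.3}$$

*The suprema are over $N^Ks$-tests and vector $N^Ks$-tests, respectively.*

*Proof.* Let $\gamma\in(0,1]$. Choose a set $\Theta\subset[-M,M]$ of at most $C/\gamma$ points, and a Borel function $\tau=\tau(\xi)\in\Theta$, such that $d=\xi-\tau$ satisfies $|d|\le\gamma$. Put

$$\tilde y=r+\tau a,\qquad\widetilde Q=\langle a,z\rangle-\langle a,u(\tilde y)\rangle+\kappa(\tilde y)\tau.$$

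Substituting $z+da$ for $z$ turns $\tilde y$ into $y$, and $\widetilde Q$ into $Q+d\|a\|^2-d\kappa(y)$. By (5.2), every test $\psi$ therefore satisfies

$$\big|\mathbb E[f(\xi)\psi(y)Q\mid a]-\mathbb E[f(\xi)\psi(\tilde y)\widetilde Q\mid a]\big|\le\mathbb E\big[|\widetilde Q||\Lambda_d-1|\,\big|\,a\big]+\gamma(\|a\|^2+4).$$

We have $\mathbb E\widetilde Q^2\le C$, by (R2) applied to $\langle a,u(\cdot)\rangle^2$ and by (5.1). Also $\mathbb E(\Lambda_d-1)^2\le C\gamma^2$. Thus the right-hand side has mean at most $C\gamma$.

Lemma 6.3 gives $\widetilde Q\approx\langle a,z-u(r)\rangle$. It remains to bound

$$I=\mathbb E\big[f(\xi)\,\psi_a(r+\tau a)\,\langle a,z-u(r)\rangle\big],$$

where $a\mapsto\psi_a$ is any measurable choice of $N^Ks$-tests or their negatives. For $\theta\in\Theta$, define

$$G_\theta(w)=m\,\mathbb E_a[a\,\psi_a(w+\theta a)].$$

For every unit vector $e$ we have $\langle e,G_\theta\rangle\le m(\mathbb E\langle a,e\rangle^2)^{1/2}=\sqrt m$, so $\|G_\theta\|\le\sqrt m$. Integrating over $a$ first gives

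$$|I|\le\sum_{\theta\in\Theta}\mathbb E|\langle G_\theta(r),z-u(r)\rangle|/m.$$

Replace the expectation defining $G_\theta$ by an average over $m^2$ independent copies of $a$. The mean squared error is at most $\mathbb E\|a\|^2=1$. Hence some realisation $\widehat G_\theta$ of this average satisfies $\mathbb E\|\widehat G_\theta(r)-G_\theta(r)\|^2\le1$. The same bound holds for $\Pi_{\sqrt m}\circ\widehat G_\theta$, which is a vector $N^{K+3}s$-test. Lemma 6.2(ii) now gives $|I|\le C\eta^c/\gamma$. Taking $\gamma=\eta^{c/2}$ proves (6.2).

For (6.3), the same substitution replaces $y$ by $\tilde y$ at a mean cost of at most $C\gamma$, uniformly in $U$. By Lemma 6.3, replacing $u(\tilde y)$ by $u(r)$ costs at most $C\eta^c$. For fixed $a$ and $U$, what remains is at most

$$\sum_{\theta\in\Theta}\mathbb E\big[|\langle U(r+\theta a),z-u(r)\rangle|\,\big|\,a\big]/m.$$

Each map $w\mapsto U(w+\theta a)$ is a vector $N^{K+3}s$-test, and $a$ is independent of $(v,z)$. So Lemma 6.2(ii) bounds this sum by $C\eta^c/\gamma$, and we conclude as before. □

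**6.3. Proof of Theorem 5.2.** We write $\operatorname{av}$ for the average over $i=1,\dots,N$.

*Step 1: The good matrices.* Fix $i$ and condition on the columns $a_j$ with $j\ne i$. Suppose that the matrix they form has norm at most $B$. Then §6.1 and §6.2 apply with

$$a=a_i,\qquad\xi=x_i,\qquad v=\sum_{j\ne i}x_ja_j.$$

They provide $s_i$, $u_i$ and $\kappa_i$, none of which depends on $a_i$.

Let $\Delta_i(A)$ be the sum of the supremum in (6.3) and the suprema in (6.2) for $f(\xi)=(\xi/M)^k$, $0\le k\le K$. Its integral over $\{\|A\|\le B\}$ is at most $(K+2)C\eta^c$. Choose $\eta$ so that this is at most $p\delta/2$. By (2.2) and Markov's inequality, for large $N$ the event

$$\|A\|\le B,\qquad\operatorname{av}\Delta_i\le\delta\tag{6.4}$$

has probability at least $1-p$.

Set $D=(K+5)\lceil1/\eta\rceil+K+3$. From now on, fix $A$ satisfying (6.4) and $\Phi$ as in the theorem. Expectations are again over $x$ and $z$ only.

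*Step 2: Using the optimality of $\Phi$.* Let $W:\mathbb R^m\to\mathbb R^N$ be a network of size at most $N^{D-1}S$. Comparing $\Phi$ with $\Phi+\theta W$ and optimising over $\theta$ gives

$$|\mathbb E\langle W(y),x-\Phi(y)\rangle|\le\big(\delta N\,\mathbb E\|W(y)\|^2\big)^{1/2}.\tag{6.5}$$

For $1\le k\le K$, define

$$e_{i,k}=\sup\big\{|\mathbb E[\psi(y)(x_i^k-P_{i,k}(y))]|:\ \psi\text{ is an }N^{K+1-k}s_i\text{-test}\big\}.$$

These classes contain all $NS$-tests. Apply (6.5) to a network whose coordinates are tests with suitable signs. This gives $\operatorname{av}e_{i,1}\le\sqrt\delta$.

Next we compare $\kappa_i$ with $\hat\kappa$. Let

$$w=u_i(y)-(y-A\Phi(y))=-A(x-\Phi(y))-(z-u_i(y)).$$

Then $U=\Pi_{\sqrt m}w$ is a vector $Ns_i$-test of $y$. By (6.5) with $W=A^{\mathsf T}U$, and by the definition of $\Delta_i$,

$$\mathbb E\|U\|^2\le\mathbb E\langle U,w\rangle\le B\big(\delta N\,\mathbb E\|U\|^2\big)^{1/2}+m\Delta_i.$$

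Thus $\mathbb E\|U\|^2/m\le\alpha B^2\delta+2\Delta_i$. The function $\theta\mapsto\operatorname{clip}_{[\kappa_0,4]}(\theta^2)$ is $4$-Lipschitz with values in $[0,4]$, so $|\kappa_i-\hat\kappa|\le4\|U\|/\sqrt m$.

Put $\omega_i=\Delta_i+M\,\mathbb E|\kappa_i(y)-\hat\kappa(y)|$ and $h_i(y)=\langle a_i,u_i(y)\rangle$. We have shown that $\operatorname{av}\omega_i\le C\sqrt\delta$. For all $0\le k\le K$ and all $N^Ks_i$-tests $\psi$,

$$\big|\mathbb E\big[x_i^k\,\psi(y)\big(\langle a_i,z\rangle-h_i(y)+\hat\kappa(y)x_i\big)\big]\big|\le M^k\omega_i.\tag{6.6}$$

*Step 3: The recursion.* Fix $i$ and $1\le k<K$. Drop the index $i$ from $a_i,h_i,s_i,\omega_i,P_{i,k},e_{i,k}$, and write $\xi=x_i$ and $t=t_k$. We claim that

$$e_{k+1}\le C_k\mathcal E,\qquad\text{where }\mathcal E=t+e_k/t+e_1+\omega.\tag{6.7}$$

Let $\psi$ be an $N^{K-k}s$-test. Every function of $y$ used as a multiplier below is assembled from a bounded number of copies of $\psi,\Phi,P_k,h,\hat\kappa$ and $O(N^2)$ further gates and edges. After division by its bound, it is therefore an $N^{K+1-k}s$-test, or a limit of such tests, once $N$ is large. Implied constants depend only on $\alpha,M,b,k$.

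We first control the tail of $h$. Apply (6.6) with exponent $0$ and multiplier $\operatorname{sign}(h)\mathbf 1_{\{|h|>1/t\}}$. Since $(\theta-1/t)_+\le t\theta^2$, we obtain

$$\mathbb E(|h|-1/t)_+\le\mathbb E\big(|\langle a,z\rangle+\hat\kappa\xi|-1/t\big)_++\omega\le Ct+\omega.\tag{6.8}$$

Now put

$$Z=\xi^k-P_k(y),\qquad H=P_k(y+ta)-P_k(y),\qquad\Lambda=\Lambda_{-t}.$$

Both $Z$ and $H$ are bounded by $2M^k$. Let $\chi$ be either $H$ or $\psi/\hat\kappa$. By (5.2),

$$\mathbb E[\chi(y)(Z-H)\Lambda]=\mathbb E[\chi(y-ta)Z]=O(e_k).$$

Since also $\mathbb E[\chi Z]=O(e_k)$, it follows that

$$\mathbb E[\chi H]=\mathbb E[\chi(Z-H)(\Lambda-1)]+O(e_k).\tag{6.9}$$

As $\|a\|\le B$ and $t\le1$, (5.2) gives $\|\Lambda-1\|_{L^2}=O(t)$ and $\|\Lambda-1+t\langle a,z\rangle\|_{L^2}=O(t^2)$.

Taking $\chi=H$ in (6.9) gives $\|H\|_{L^2}^2=O(t\|H\|_{L^2}+e_k)$. Hence $\|H\|_{L^2}=O(t+\sqrt{e_k})$, and so $\mathbb E|H(\Lambda-1)|=O(t^2+e_k)$.

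Now take $\chi=\psi/\hat\kappa$. By (6.9), and then by (6.6) with exponents $k$ and $0$,

$$\frac{\mathbb E[\chi H]}t=-\mathbb E[\chi Z\langle a,z\rangle]+O(\mathcal E)=\mathbb E[\psi Z\xi]-\mathbb E[\chi Zh]+O(\mathcal E).$$

Split $h$ into $\operatorname{clip}_{[-1/t,1/t]}(h)$ and a remainder. The first part contributes $O(e_k/t)$ to $\mathbb E[\chi Zh]$. The remainder contributes $O(t+\omega)$ by (6.8). Moreover,

$$Z\xi=\xi^{k+1}-\Phi_iP_k-(\xi-\Phi_i)P_k,\qquad\mathbb E[\psi P_k(\xi-\Phi_i)]=O(e_1).$$

Thus $G=\Phi_iP_k+H/(t\hat\kappa)$ satisfies

$$|\mathbb E[\psi(y)(\xi^{k+1}-G(y))]|\le C_k\mathcal E\quad\text{for every }N^{K-k}s\text{-test }\psi.\tag{6.10}$$

The function $\psi=\operatorname{sign}(G-P_{k+1})$ is a limit of such tests. Since $P_{k+1}$ is the clipping of $G$ and $|\xi^{k+1}|\le M^{k+1}$, this choice gives

$$\mathbb E|G-P_{k+1}|\le\mathbb E[\psi(G-\xi^{k+1})]\le C_k\mathcal E.$$

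Together with (6.10), this proves (6.7).

*Step 4: Conclusion.* Average (6.7) over $i$. Since $t_k=\delta^{2^{-k-1}}$, induction gives $\operatorname{av}e_{i,k}\le C_k\delta^{2^{-k}}$, which proves (5.6).

For $k=1$ we have $G=\Phi_i^2+\widehat V_i$, and hence

$$(x_i-\Phi_i)^2-\widehat V_i=(x_i^2-G)-2\Phi_i(x_i-\Phi_i).$$

So (5.7) follows from (6.10) and the bound on $\operatorname{av}e_{i,1}$. □

**6.4. Proof of Theorem 3.1.** Let $\ell(\theta,\xi)=(\xi-\theta)_+^2+\beta\theta$, which is convex in $\theta$. Whenever $\underline\phi\le\overline\phi$,

$$F_\beta(\underline\phi,\overline\phi)=\operatorname{av}\mathbb E\big[\ell(\overline\phi_i(y),x_i)+\ell(-\underline\phi_i(y),-x_i)\big].$$

We construct $\overline\phi$. The construction of $-\underline\phi$ is the same, with $-x_i$, $-\Phi_i$ and $(-1)^kP_{i,k}$ in place of $x_i$, $\Phi_i$ and $P_{i,k}$.

Fix a rational $\epsilon'\in(0,\epsilon/10]$. Choose $K\ge2$ and a polynomial $\sum_{k=0}^Kc_k(\theta)\xi^k$, with rational coefficients, that is within $\epsilon'$ of $\ell$ on $[-M,M]^2$. Let $c_*$ bound all $|c_k|$ on $[-M,M]$. With the constants from (5.6), choose $\delta$ so that $t_1,\dots,t_{K-1}$ are rational and

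$$2c_*\sum_{k=1}^KC_k\delta^{2^{-k}}\le\epsilon'.\tag{6.11}$$

Define

$$\hat\ell_i(\theta,y)=\sum_{k=0}^Kc_k(\theta)P_{i,k}(y).$$

Since $|P_{i,k}|\le M^k$, this function is Lipschitz in $\theta\in[-M,M]$, uniformly in $y$, $A$ and $\Phi$. Take a sufficiently fine rational grid $\theta_1,\dots,\theta_n$ in $[-M,M]$, and put

$$\vartheta_j=\max\{\theta_j,\Phi_i(y)\},\qquad L_j=\hat\ell_i(\vartheta_j,y),\qquad L_*=\min_jL_j.$$

Then $L_*\le\hat\ell_i(\theta,y)+\epsilon'$ for all $\theta\in[\Phi_i(y),M]$. Set

$$\pi_j=\Big(1-\frac{L_j-L_*}{\epsilon'}\Big)_+,\qquad w_j=\min\Big\{1,\sum_{l\le j}\pi_l\Big\}-\min\Big\{1,\sum_{l<j}\pi_l\Big\},\qquad\overline\phi_i(y)=\sum_{j=1}^nw_j\vartheta_j.$$

Some $\pi_j$ equals $1$, so the weights $w_j$ are non-negative and sum to $1$. They vanish unless $L_j\le L_*+\epsilon'$. Hence $\overline\phi_i\ge\Phi_i$, and (i) holds with $q=2^{K-1}$.

For (ii), take $D$, $N_0$ and $A$ from Theorem 5.2. Let $\overline\psi\ge\Phi$ have size at most $S$. Replacing $\overline\psi_i$ by $\min\{\overline\psi_i,M\}$ does not increase its loss, so we make this replacement. For large $N$, the functions

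$$c_*^{-1}\sum_jw_jc_k(\vartheta_j)\qquad\text{and}\qquad c_*^{-1}c_k(\overline\psi_i)$$

are $NS$-tests. Using convexity, (5.6) and (6.11), we obtain

$$\begin{aligned}\operatorname{av}\mathbb E\,\ell(\overline\phi_i,x_i)&\le\operatorname{av}\mathbb E\sum_jw_j\,\ell(\vartheta_j,x_i)\le\operatorname{av}\mathbb E\sum_jw_jL_j+\tfrac32\epsilon'\\&\le\operatorname{av}\mathbb E\,\hat\ell_i(\overline\psi_i,y)+\tfrac72\epsilon'\le\operatorname{av}\mathbb E\,\ell(\overline\psi_i,x_i)+5\epsilon'.\end{aligned}$$

Adding the same estimate for the lower network completes the proof. □

## Appendix A. The matrix cannot be fixed before the distribution

As in [6], the counterexample places the uncertainty in the kernel.

**Proposition A.1.** *Let $A\in\mathbb R^{m\times N}$ be any matrix with $m\le N/2$, and let $0<\beta\le M/3$. There are two distributions on $[-M,M]^N$ for which $\Phi=0$ is the Bayes estimator in (2.1) and the optimal interval NNs are constant, such that the following holds. Consider any randomised rule that receives $A$, $\Phi$ and any number of measurements, and returns networks $\underline\phi\le\Phi\le\overline\phi$. For one of the two distributions, its expected loss $F_\beta$ exceeds the optimum by at least $\beta M/4$.*

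*Proof.* Let $v$ be an extreme point of $\ker(A)\cap[-M,M]^N$. The columns $a_i$ with $|v_i|<M$ are linearly independent, so $|v_i|=M$ for at least $N/2$ indices. Let $\mu_0$ be the point mass at $0$, and let $\mu_1$ be uniform on $\{v,-v\}$.

In both cases $y=z$ is independent of $x$. Hence $\Phi=0$ is the Bayes estimator, constant intervals are optimal, and the output of the rule has the same law under both distributions.

Suppose that $|v_i|=M$, and let $\theta\ge0$ be the upper endpoint. Its loss under $\mu_0$ is $\beta\theta$, with minimum $0$. Its loss under $\mu_1$ is $\frac12(M-\theta)_+^2+\beta\theta$, with minimum $\beta M-\beta^2/2$. The sum of the two losses is at least $2\beta M-2\beta^2$. So the two excess losses add up to at least $\beta M-\frac32\beta^2\ge\beta M/2$.

The same holds for the lower endpoint, and the remaining coordinates have non-negative excess. After averaging over the coordinates, the two excess losses add up to at least $\beta M/2$. □

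## References

[1] A. N. Angelopoulos et al. Image-to-image regression with distribution-free uncertainty quantification and applications in imaging. In *ICML*, 2022.

[2] V. Antun, F. Renna, C. Poon, B. Adcock, and A. C. Hansen. On instabilities of deep learning in image reconstruction and the potential costs of AI. *Proc. Natl. Acad. Sci. USA*, 117(48), 2020.

[3] P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 51(2), 2023.

[4] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *arXiv:2304.09424*, 2023.

[5] M. J. Colbrook, V. Antun, and A. C. Hansen. The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem. *Proc. Natl. Acad. Sci. USA*, 119(12), 2022.

[6] L. E. Gazdag, V. Antun, and A. C. Hansen. Instability in deep learning – When algorithms cannot compute uncertainty quantifications for neural networks.

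[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[8] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, and M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. In *COLT*, 2024.

[9] N. M. Gottschling, V. Antun, A. C. Hansen, and B. Adcock. The troublesome kernel – On hallucinations, no free lunches and the accuracy-stability trade-off in inverse problems. *arXiv:2001.01258*.

[10] D. Guo and S. Verdú. Randomly spread CDMA: Asymptotics via statistical physics. *IEEE Trans. Inform. Theory*, 51(6), 2005.

[11] C. Hatsell and L. Nolte. Some geometric properties of the likelihood ratio. *IEEE Trans. Inform. Theory*, 17(5), 1971.

[12] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[13] D. Iagaru, N. M. Gottschling, A. C. Hansen, and J. Garnier. On hallucinations in inverse problems: Fundamental limits and provable assessment methods. *arXiv:2605.13146*, 2026.

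[14] N. Jeffrey and B. D. Wandelt. Solving high-dimensional parameter inference: Marginal posterior densities and moment networks. *arXiv:2011.05991*, 2020.

[15] H. Manor and T. Michaeli. On the posterior distribution in denoising: Application to uncertainty quantification. *arXiv:2309.13598*, 2023.

[16] C. Meng, Y. Song, W. Li, and S. Ermon. Estimating high order gradients of the data distribution by denoising. In *NeurIPS*, 2021.

[17] L. Oala, C. Heiß, J. Macdonald, M. März, W. Samek, and G. Kutyniok. Interval neural networks: Uncertainty scores. *arXiv:2003.11566*, 2020.

[18] N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *arXiv:2111.09447*, 2021.

[19] M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E*, 64, 2001.

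[20] G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 65(4), 2019.

[21] M. Sáenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. *arXiv:2601.00091*, 2026.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.
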